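# A short proof of convergence for the Dickinson–Povh hierarchy in polynomial conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the hierarchy of Dickinson and Povh for minimizing a polynomial over the non-negative orthant, subject to polynomial vectors lying in closed convex cones. Their main theorem says that every strict lower bound is certified at some level of the hierarchy. It assumes a non-degeneracy condition on the degrees, and that the highest-degree part of the objective is positive at all nonzero non-negative solutions of the highest-degree parts of the constraints.

We prove this theorem from first principles, using only the second assumption. We choose a Lagrange multiplier that depends continuously on a point of the simplex. Its values on a fine grid, scaled by multinomial coefficients, already form the required certificate. The proof uses no Positivstellensatz, no approximation theorem and no separation theorem. Pólya's theorem, and the extension of it on which the original proof rests, follow as corollaries.

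**Keywords:** *polynomial conic optimization; approximation hierarchy; Pólya's theorem; Positivstellensatz; Lagrange multiplier*

**Mathematics Subject Classification (2020)** *14P10; 90C22; 90C23*

## 1 Introduction

In a polynomial conic optimization problem one minimizes a polynomial while requiring certain polynomial vectors to lie in convex cones. Polynomial inequalities, matrix inequalities and second-order cone constraints are all of this type. Following Lasserre [12], lower bounds for such problems are usually computed by searching for positivity certificates of increasing degree. A Positivstellensatz then shows that the bounds converge.

Dickinson and Povh [6] introduced such a hierarchy for problems over the non-negative orthant. Its convergence comes from their main theorem, [6, Theorem 3.10]. To prove it, they replace each conic constraint by an infinite family of scalar inequalities, control the degrees by a density argument, and apply the Positivstellensatz from their earlier paper [5]. That result is in turn derived from the theorems of Pólya [17] and of Putinar and Vasilescu [19].

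Two other routes to certificates of this kind are known. The first goes through the Archimedean representation theorem, which originates with Krivine [10]. Berr and Wörmann [3] derived Pólya's theorem in this way, and Schmüdgen and Schötz [20] obtained a general Positivstellensatz with denominators. Here the main work lies in the representation theorem.

The second route subtracts polynomial multiples of the constraints from the objective, so that the difference is positive on a simple set, and then applies a Positivstellensatz for that set. Schweighofer [21, Lemma 8] and Averkov [2, Lemma 7] use high powers of polynomials as multipliers, and ultimately rely on Pólya's theorem. Mai and Magron [13] construct continuous multipliers one constraint at a time, replace them by squares of Bernstein approximations, and apply a Positivstellensatz of Reznick. Mai, Magron, Lasserre and Toh [14] proved a corresponding version of the result of [5], with degree bounds, for finitely many scalar constraints. The papers [13, 14] are the closest to ours.

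Our observation is that the multipliers never need to be approximated. The classical calculation that proves Pólya's theorem still works when an arbitrary continuous factor is carried along, and in this form it handles the constraints as well. This leads to the following:

- We give a self-contained proof of [6, Theorem 3.10]. It rests on one finite covering of the simplex (Lemma 3.3) and one limit of a ratio of factorials (Lemma 3.4).
- Of the two structural hypotheses in that theorem, we keep positivity at infinity (Assumption 2.1) and do not need the condition on the degrees.
- The certificate is given by a formula. For closed cones it consists of scaled projections of constraint values (Proposition 4.2).

Both lemmas have classical sources. Lemma 3.3 is the standard partition-of-unity argument for continuous selections [15]. Passing from pointwise to continuous and then to polynomial solutions is also familiar in robust control [4], where it has been combined with Pólya's theorem [16]. Lemma 3.4 for a constant function is Pólya's own calculation, see [7, §2.24] and [18]. What we believe to be new is the use of this calculation with a continuous factor, which removes both the construction of approximating polynomials and the subsequent appeal to a Positivstellensatz.

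We do not prove degree bounds. For these see [14], and for related certificates obtained by lifting see [8, 11].

We write $\mathbb N=\{0,1,2,\dots\}$ and $\mathbb R_+=[0,\infty)$, and $\mathbf e$ is the all-ones vector. For a multi-index $\alpha$ we put $|\alpha|=\sum_j\alpha_j$ and $\alpha!=\prod_j\alpha_j!$. A *form* is a homogeneous polynomial, and zero counts as a form of every degree.

## 2 Polynomial conic optimization

For $i=1,\dots,p$ let $\mathcal K_i\subseteq\mathbb R^{m_i}$ be a convex cone, that is, a nonempty set containing all non-negative linear combinations of its elements. It need not be closed. Its dual cone is
$$
\mathcal K_i^*=\{\mathbf u\in\mathbb R^{m_i}\mid\langle\mathbf w,\mathbf u\rangle\ge0\text{ for all }\mathbf w\in\mathcal K_i\}.
$$
Let $f:\mathbb R^n\to\mathbb R$ be a polynomial of degree $d_0\ge1$, and let $\mathbf g_i:\mathbb R^n\to\mathbb R^{m_i}$ be polynomial vectors of degrees $d_i\ge1$. The problem studied in [6] is
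$$
\inf\{f(\mathbf x)\mid \mathbf x\in\mathcal F\},\qquad
\mathcal F=\{\mathbf x\in\mathbb R^n_+\mid \mathbf g_i(\mathbf x)\in\mathcal K_i^*\text{ for }i=1,\dots,p\}.\tag{1}
$$

Let $\tilde f$ and $\tilde{\mathbf g}_i$ consist of the terms of $f$ and $\mathbf g_i$ of degree exactly $d_0$ and $d_i$, respectively, and put
$$
\tilde{\mathcal F}=\{\mathbf x\in\mathbb R^n_+\mid \tilde{\mathbf g}_i(\mathbf x)\in\mathcal K_i^*\text{ for }i=1,\dots,p\}.
$$
Our only assumption is the following, which is [6, Property 3.5].

**Assumption 2.1.** *The form $\tilde f$ is strictly positive on $\tilde{\mathcal F}\setminus\{\mathbf 0\}$.*

This holds whenever one of the constraints is $R-\mathbf a^\top\mathbf x\in\mathbb R_+$ with all $a_j>0$, as in [6, Assumption 2.2], because then $\tilde{\mathcal F}=\{\mathbf 0\}$. In general $\mathcal F$ may be unbounded or empty.

Theorem 3.10 of [6] also requires that for each $i$ some $\mathbf w\in\mathcal K_i$ satisfies $\deg\langle\mathbf w,\mathbf g_i\rangle=d_i$. This is Property 3.4 of that paper, where it is ensured by assuming that the cones $\mathcal K_i$ have nonempty interior. We use neither of these conditions.

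## 3 Approximation

### 3.1 The hierarchy and its lower bounds

We write $P\ge_c Q$ if all coefficients of the polynomial $P-Q$ are non-negative. Let $D=\max\{d_0,\dots,d_p\}$, and for $r\in\mathbb N$ let $k_i=D+r-d_i$. The $r$th level of the Dickinson–Povh hierarchy is
$$
\begin{aligned}
\sup_{\lambda,\mathbf y}\quad&\lambda\\
\text{s.t.}\quad&(1+\mathbf e^\top\mathbf x)^{k_0}\,(f(\mathbf x)-\lambda)\ \ge_c\ \sum_{i=1}^p\ \sum_{\alpha\in\mathbb N^n,\ |\alpha|\le k_i}\mathbf x^\alpha\langle\mathbf y_{i,\alpha},\mathbf g_i(\mathbf x)\rangle,\\
&\mathbf y_{i,\alpha}\in\mathcal K_i\quad\text{for all }i,\alpha.
\end{aligned}\tag{$2_r$}
$$
Optimal values are denoted by $\operatorname{val}$. For completeness we include the following observation from [6].

**Proposition 3.1.** *For all $r\in\mathbb N$ we have $\operatorname{val}(2_r)\le\operatorname{val}(2_{r+1})\le\operatorname{val}(1)$.*

*Proof.* Let $(\lambda,\mathbf y)$ be feasible for $(2_r)$. Multiplying its polynomial constraint by $1+\mathbf e^\top\mathbf x$ preserves $\ge_c$. The new coefficient vectors are sums of the old ones, so they lie in the same cones, and $\lambda$ is feasible at level $r+1$. Moreover, at every level the right-hand side is non-negative on $\mathcal F$, so $f\ge\lambda$ on $\mathcal F$. $\square$

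### 3.2 Continuous multipliers

We first work with forms in $\mathbf z=(z_0,\dots,z_n)$ and with the simplex
$$
\Delta=\{\mathbf t\in\mathbb R^{n+1}_+\mid\mathbf e^\top\mathbf t=1\}.
$$
Let $h_0$ be a form of degree $d_0$, and for $i=1,\dots,p$ let $\mathbf h_i$ be a vector of $m_i$ forms of degree $d_i$. In the statements about these forms we also allow $p=0$ and degrees equal to zero. The relevant hypothesis is as follows.

**Property 3.2.** *We have $h_0(\mathbf t)>0$ for every $\mathbf t\in\Delta$ such that $\mathbf h_i(\mathbf t)\in\mathcal K_i^*$ for $i=1,\dots,p$.*

**Lemma 3.3.** *If Property 3.2 holds, then there are continuous maps $\boldsymbol\varphi_i:\Delta\to\mathcal K_i$ such that*
$$
h_0(\mathbf t)-\sum_{i=1}^p\langle\boldsymbol\varphi_i(\mathbf t),\mathbf h_i(\mathbf t)\rangle>0\qquad\text{for all }\mathbf t\in\Delta.\tag{3}
$$

*Proof.* For $\mathbf w\in\mathcal K:=\mathcal K_1\times\dots\times\mathcal K_p$ let $L(\mathbf t,\mathbf w)=h_0(\mathbf t)-\sum_i\langle\mathbf w_i,\mathbf h_i(\mathbf t)\rangle$.

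For each $\mathbf t\in\Delta$ there is a $\mathbf w\in\mathcal K$ with $L(\mathbf t,\mathbf w)>0$. Indeed, if $\mathbf h_i(\mathbf t)\in\mathcal K_i^*$ for all $i$, take $\mathbf w=\mathbf 0$. Otherwise $\langle\mathbf v,\mathbf h_i(\mathbf t)\rangle<0$ for some $i$ and some $\mathbf v\in\mathcal K_i$. Then take $\mathbf w_i$ to be a large multiple of $\mathbf v$ and the other components to be zero.

As $\Delta$ is compact, it is covered by finitely many open sets $\{\mathbf t\mid L(\mathbf t,\mathbf w^j)>0\}$ with $\mathbf w^j\in\mathcal K$. The continuous functions $a_j(\mathbf t)=\max\{0,L(\mathbf t,\mathbf w^j)\}$ thus have a positive sum on $\Delta$, and
$$
\boldsymbol\varphi(\mathbf t)=\frac{\sum_j a_j(\mathbf t)\,\mathbf w^j}{\sum_j a_j(\mathbf t)}
$$
defines a continuous map $\boldsymbol\varphi=(\boldsymbol\varphi_1,\dots,\boldsymbol\varphi_p):\Delta\to\mathcal K$. Since $L$ is affine in $\mathbf w$,
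$$
L(\mathbf t,\boldsymbol\varphi(\mathbf t))=\frac{\sum_j a_j(\mathbf t)^2}{\sum_j a_j(\mathbf t)}>0.\qquad\square
$$

### 3.3 Analysis of the coefficients

For a scalar or vector valued function $\varphi$ on $\Delta$ and $k\ge1$, we collect its values on the grid of step $1/k$ in the Bernstein form
$$
B_k\varphi(\mathbf z)=\sum_{\alpha\in\mathbb N^{n+1},\ |\alpha|=k}\frac{k!}{\alpha!}\,\varphi\!\left(\frac{\alpha}{k}\right)\mathbf z^\alpha .
$$
By the multinomial theorem, $B_k1=(\mathbf e^\top\mathbf z)^k$. We will not need the fact that $B_k\varphi$ approximates $\varphi$.

For a form $P$ of degree $N$ and $\beta\in\mathbb N^{n+1}$ with $|\beta|=N$, let $c_\beta(P)$ denote the coefficient of $\mathbf z^\beta$ in $P$, multiplied by $\beta!/N!$.

**Lemma 3.4.** *Let $\varphi:\Delta\to\mathbb R$ be continuous and let $h$ be a form of degree $d$. If $\beta$ runs through a sequence in $\mathbb N^{n+1}$ with $N:=|\beta|\to\infty$ and $\beta/N\to\mathbf t$, then*
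$$
c_\beta(h\cdot B_{N-d}\,\varphi)\ \to\ h(\mathbf t)\,\varphi(\mathbf t).
$$

*Proof.* By linearity we may take $h=\mathbf z^\gamma$ with $|\gamma|=d$. For $N>d$ put
$$
\rho_\beta=\frac{\prod_{j=0}^n\beta_j(\beta_j-1)\cdots(\beta_j-\gamma_j+1)}{N(N-1)\cdots(N-d+1)},
$$
where empty products equal one. The numerator and the denominator have $d$ factors each. Dividing every factor by $N$ shows that $\rho_\beta\to\mathbf t^\gamma$.

If $\beta\ge\gamma$ entrywise, put $\mathbf u_\beta=(\beta-\gamma)/(N-d)\in\Delta$. Then
$$
c_\beta(\mathbf z^\gamma B_{N-d}\,\varphi)=\frac{\beta!}{N!}\cdot\frac{(N-d)!}{(\beta-\gamma)!}\,\varphi(\mathbf u_\beta)=\rho_\beta\,\varphi(\mathbf u_\beta).
$$
Otherwise both the coefficient and $\rho_\beta$ vanish, so the two outer expressions still agree if we put $\mathbf u_\beta=\mathbf t$. As $\mathbf u_\beta\to\mathbf t$ and $\varphi$ is continuous, the limit is $\mathbf t^\gamma\varphi(\mathbf t)$. $\square$

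### 3.4 Asymptotic convergence

Together, the two lemmas give a Positivstellensatz for forms.

**Theorem 3.5.** *Let Property 3.2 hold, and let $\boldsymbol\varphi_i:\Delta\to\mathcal K_i$ be any continuous maps satisfying (3), as provided by Lemma 3.3. Then for all sufficiently large $N$, every monomial of degree $N$ has a strictly positive coefficient in*
$$
P_N=(\mathbf e^\top\mathbf z)^{N-d_0}\,h_0-\sum_{i=1}^p\langle B_{N-d_i}\boldsymbol\varphi_i,\mathbf h_i\rangle .
$$

*Proof.* Otherwise there is a sequence of $\beta$ with $N=|\beta|\to\infty$ and $c_\beta(P_N)\le0$. Passing to a subsequence, we have $\beta/N\to\mathbf t\in\Delta$. Write $(\mathbf e^\top\mathbf z)^{N-d_0}=B_{N-d_0}1$ and apply Lemma 3.4 to each product in $P_N$. This gives
$$
0\ \ge\ \lim c_\beta(P_N)=h_0(\mathbf t)-\sum_{i=1}^p\langle\boldsymbol\varphi_i(\mathbf t),\mathbf h_i(\mathbf t)\rangle,
$$
which contradicts (3). $\square$

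The main theorem now follows by the usual homogenization, which is also used in [6].

**Theorem 3.6.** *Let Assumption 2.1 hold, and let $\lambda\in\mathbb R$ satisfy $f(\mathbf x)>\lambda$ for all $\mathbf x\in\mathcal F$. Then for all sufficiently large $r$ there are $\mathbf y_{i,\alpha}\in\mathcal K_i$ such that $(\lambda,\mathbf y)$ is feasible for $(2_r)$.*

*Proof.* Consider the forms
$$
h_0(z_0,\mathbf x)=z_0^{d_0}\bigl(f(\mathbf x/z_0)-\lambda\bigr),\qquad \mathbf h_i(z_0,\mathbf x)=z_0^{d_i}\,\mathbf g_i(\mathbf x/z_0).
$$
As $d_0\ge1$, at $z_0=0$ they reduce to $\tilde f$ and $\tilde{\mathbf g}_i$. Let $\mathbf t=(t_0,\mathbf x)\in\Delta$ satisfy $\mathbf h_i(\mathbf t)\in\mathcal K_i^*$ for all $i$. If $t_0>0$ then $\mathbf x/t_0\in\mathcal F$, and if $t_0=0$ then $\mathbf x\in\tilde{\mathcal F}\setminus\{\mathbf 0\}$. In both cases $h_0(\mathbf t)>0$, so Property 3.2 holds.

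By Theorem 3.5 we have $P_{D+r}(1,\mathbf x)\ge_c0$ for all large $r$. This is exactly the polynomial constraint of $(2_r)$ for
$$
\mathbf y_{i,\alpha}=\frac{k_i!}{(k_i-|\alpha|)!\,\alpha!}\ \boldsymbol\varphi_i\!\left(1-\frac{|\alpha|}{k_i},\ \frac{\alpha}{k_i}\right)\in\mathcal K_i.\qquad\square\tag{4}
$$

**Corollary 3.7.** *If Assumption 2.1 holds, then $\operatorname{val}(2_r)$ converges monotonically to $\operatorname{val}(1)$, where $\operatorname{val}(1)=+\infty$ if $\mathcal F=\emptyset$.*

*Proof.* For every real $\lambda<\operatorname{val}(1)$, Theorem 3.6 gives $\operatorname{val}(2_r)\ge\lambda$ for all large $r$. Now apply Proposition 3.1. $\square$

This completes the proof of [6, Theorem 3.10] and of the convergence of the hierarchy.

### 3.5 Further discussion of the proof

A proof along the second route of Section 1 takes two limits in turn. The degree of the multipliers grows until a polynomial version of (3) holds, which requires an error estimate. The multipliers are then fixed, and the exponent in Pólya's theorem grows. In Theorem 3.5 the single parameter $N$ plays both roles. Apart from homogenization, all that we add to the classical proof of Pólya's theorem is Lemma 3.3 and the factor $\varphi(\mathbf u_\beta)$.

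One might hope to omit the averaging in Lemma 3.3 as well, and to pick a multiplier arbitrarily at each grid point. The following example shows that this fails.

**Example 3.8.** Let $n=p=1$, $\mathcal K_1=\mathbb R$, $h_0=\frac12(z_0+z_1)$ and $h_1=z_1-z_0$. Put $\varphi_1(\mathbf t)=1$ if $t_0>t_1$ and $\varphi_1(\mathbf t)=-1$ otherwise. The left-hand side of (3) equals $\frac12+|t_1-t_0|$, which is positive. However, for all $k\ge1$,
$$
c_{(k,k)}(P_{2k})=\tfrac12-\tfrac12\,\varphi_1\!\left(\tfrac{k}{2k-1},\tfrac{k-1}{2k-1}\right)+\tfrac12\,\varphi_1\!\left(\tfrac{k-1}{2k-1},\tfrac{k}{2k-1}\right)=-\tfrac12 .
$$

## 4 Applications of the proof

### 4.1 Scalar constraints over the non-negative orthant

For $p=0$, Theorem 3.5 is Pólya's theorem. We also recover the Positivstellensatz of [5], in the version for arbitrarily many constraints that is quoted as [6, Theorem 3.8].

**Corollary 4.1.** *Let $f_0$ and $f_i$, $i\in\mathcal I$, be forms in $\mathbf z$, where $\mathcal I$ is any index set. Suppose that $f_0(\mathbf z)>0$ for every $\mathbf z\in\mathbb R^{n+1}_+\setminus\{\mathbf 0\}$ with $f_i(\mathbf z)\ge0$ for all $i\in\mathcal I$. Then there are $R\in\mathbb N$, a finite set $\mathcal J\subseteq\mathcal I$, and forms $q_j\ge_c0$ of degree $R+\deg f_0-\deg f_j$ such that*
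$$
(\mathbf e^\top\mathbf z)^Rf_0\ \ge_c\ \sum_{j\in\mathcal J}q_jf_j .
$$

*Proof.* The compact set $\{\mathbf t\in\Delta\mid f_0(\mathbf t)\le0\}$ is covered by the open sets $\{f_i<0\}$, $i\in\mathcal I$. Let $\mathcal J$ index a finite subcover. Then $f_0$ and the $f_j$, $j\in\mathcal J$, have Property 3.2 with $\mathcal K_j=\mathbb R_+$. Apply Theorem 3.5 with $N$ large, and take $R=N-\deg f_0$ and $q_j=B_{N-\deg f_j}\varphi_j$. $\square$

### 4.2 Explicit certificates for closed cones

For closed cones, the multipliers of the classical quadratic penalty method can be used in place of those from Lemma 3.3. Let $\Pi_i$ be the Euclidean projection onto a closed convex cone $\mathcal K_i$. We use the standard facts [9, Section A.3] that $\Pi_i$ is continuous, that $\langle\Pi_i(\mathbf v),\mathbf v\rangle=\|\Pi_i(\mathbf v)\|^2$, and that $\Pi_i(-\mathbf v)=\mathbf 0$ if and only if $\mathbf v\in\mathcal K_i^*$.

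**Proposition 4.2.** *Let Property 3.2 hold and let all $\mathcal K_i$ be closed. Then for all sufficiently large $M$ the continuous maps $\boldsymbol\varphi_i(\mathbf t)=M\,\Pi_i(-\mathbf h_i(\mathbf t))$ satisfy (3).*

*Proof.* The left-hand side of (3) equals $h_0+MQ$, where $Q=\sum_i\|\Pi_i(-\mathbf h_i)\|^2$. For $M\ge0$ this is positive wherever $h_0>0$. On the compact set $\{\mathbf t\in\Delta\mid h_0(\mathbf t)\le0\}$ we have $Q>0$ by Property 3.2. Hence $-h_0/Q$ is bounded there, and it suffices to take $M$ above this bound. $\square$

Thus, for closed cones and under the hypotheses of Theorem 3.6, formula (4) gives a certificate once $M$ and then $r$ are large enough. For a scalar inequality the projection is the positive part, and for a semi-definite constraint it replaces negative eigenvalues by zero. A different Pólya-type certificate that needs no optimization was given for scalar constraints by Ahmadi and Hall [1].

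## 5 Conclusion

We proved that the Dickinson–Povh hierarchy certifies every strict lower bound, and therefore converges, whenever the objective is positive at infinity in the sense of Assumption 2.1. The certificate is a continuous Lagrange multiplier sampled on a grid, and it is verified by the calculation that Pólya used in the unconstrained case. It would be interesting to see whether the explicit multipliers of Proposition 4.2 lead to better degree bounds than those in [14].
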